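# A short proof of validity and efficiency for Best-of-$N$ policy evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$N$ (BoN) sampling draws $N$ responses from a model and keeps the one that a score function ranks first. Schweisthal et al. (2026) introduced a doubly robust estimator of its value (BoN-DR) that needs no response likelihoods. Their main theorem states that BoN-DR is asymptotically normal for a fixed auxiliary pool, and efficient when the pool grows and the reward estimator is consistent. In this paper, we give a simpler proof. We observe that both terms of BoN-DR come from one exchangeable family of weights: the chances that the members of the pool win a random BoN round. Unbiasedness then follows from symmetry, and efficiency from a variance bound for a single bounded weight. The proof uses neither the order-statistic formula for BoN nor any theorem on U-statistics. It needs only second moments, gives an explicit remainder bound, and applies to any rule that selects one of $N$ samples.

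## 1 Introduction

*Inference-time alignment* steers a generative model by choosing among its outputs. BoN is the standard example (Nakano et al., 2021). Before deploying it, one would like to estimate its expected reward from logs of the original model, even if that model does not report likelihoods.

Schweisthal et al. (2026) do so by adding $M$ fresh, unlabeled responses to each logged one. From this pool they compute a *plug-in term* and a *correction weight*, which together form BoN-DR. A proof of their main result (their Theorem 4.2) has to meet two challenges.

***Challenge ①: Unbiasedness for a finite pool.*** The reward estimator may be arbitrarily wrong, so its contributions to the two terms must cancel in expectation. The original proof derives the BoN density ratio by a binomial summation. It then computes the means of two U-statistics of different orders and cancels them through the ratio. ⇒ *We want a form of the estimator in which the cancellation is visible.*

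***Challenge ②: Negligible Monte Carlo error.*** The pool may grow arbitrarily slowly while the fitted functions change with the sample size. The original proof invokes the variance rate of U-statistics for both terms, one of which has an unbounded, changing kernel. ⇒ *We want one elementary bound that covers both terms.*

**We meet both challenges by treating the logged response as an ordinary member of the pool.** There are two steps.

① **Representation** (→ Sections 4.1–4.2): We run BoN on a random $N$-subset of the pool and weight each member by its chance of winning. The plug-in term is the weighted pool average. The correction weight is exactly the weight of the logged member.

② **Guarantees** (→ Section 4.3): The members are exchangeable, so every statement about the pool average reduces to one about the logged member. Only the mean and variance of its weight are needed.

Our **contributions** are threefold: **(1)** We give a short, self-contained proof of the full theorem. **(2)** The same proof removes the $(2+\delta)$-moment conditions and bounds the remainder in finite samples. **(3)** It covers arbitrary selection rules at no extra cost.

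## 2 Related work

**Evaluating BoN.** The estimator and the theorem are due to Schweisthal et al. (2026), whose proof is the only earlier one we know. It builds on the explicit BoN distribution (Beirami et al., 2025; see also Sessa et al., 2024), which we do not need. Averaging over subsets of a pool is standard when all candidates have observed rewards (Chen et al., 2021; Nakano et al., 2021), and so is writing that average with one weight per candidate (Walder and Karkhanis, 2025; Shah and Li, 2026). Our observation is that these weights also supply the off-policy correction in BoN-DR.

**Symmetry and overlap arguments.** Describing a selected sample through its random index is a known device in self-normalized importance sampling (Domke and Sheldon, 2018; Lawson et al., 2019). Schweisthal et al. also use symmetry among the $N$ candidates to derive their ratio formula. We apply it to the whole pool, and hence to the estimator itself. Bounding a variance by counting overlapping subsets is the idea of Hoeffding (1948). We prove the one bounded case that we use.

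**Doubly robust (DR) estimation.** The DR score and its efficiency are classical (Robins et al., 1994; Dudík et al., 2011). Our representation is the difference estimator of survey sampling (Cassel et al., 1976), with the pool as the population and the logged response as a sample of size one. The final passage from a small, centered remainder to a normal limit is standard, and we share it with the original proof.

## 3 Problem Setup

A logged observation $Z=(X,A,Y)$ consists of a context $X$, an action $A\sim\pi_b(\cdot\mid X)$ in a countable set, and a reward $Y$. Write $\mu(x,a)=\mathbb E[Y\mid X=x,A=a]$. A score function $s$ and a reward estimator $\hat\mu$ are fitted on independent training data, on which we condition throughout. We write $\|\cdot\|$ for the $L_2$ norm, with $\|f\|=\|f(X,A)\|$ for a function $f(x,a)$.

**Target.** Fix $N\ge1$. Let $\pi(\cdot\mid x)$ be the law of a highest-scoring action among $N$ independent draws from $\pi_b(\cdot\mid x)$, with ties broken uniformly among the maximizing draws. Let $w=\pi/\pi_b$ on the support of $\pi_b$, which contains that of $\pi$. The conditional value, the policy value, and the influence function are

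$$
\begin{gathered}
m(X)=\sum_a\pi(a\mid X)\mu(X,a)=\mathbb E[w(X,A)Y\mid X],\qquad V=\mathbb E[m(X)],\\
\phi(Z)=m(X)+w(X,A)\{Y-\mu(X,A)\}-V .
\end{gathered}\tag{1}
$$

**Pool.** Let $M\ge N-1$. Put $A_0=A$ and draw $A_1,\dots,A_M$ independently from $\pi_b(\cdot\mid X)$. We call $\bar A=(A_0,\dots,A_M)$ the pool. We abbreviate $f_j=f(X,A_j)$ and write $\langle U\rangle=\frac1{M+1}\sum_{j=0}^M U_j$ for a pool average.

**BoN-DR.** The estimator $\hat V$ of Schweisthal et al. is the mean, over $n$ independent observations with their pools, of

$$
\psi=\hat v+\hat w\,(Y-\hat\mu_0).
$$

The plug-in term $\hat v$ is the value of $\hat\mu$ at the winner of an $N$-subset of the pool, averaged over all subsets and over tie-breaking. The correction weight is

$$
\hat w=N\sum_{t=0}^{N-1}\frac1{t+1}\,\frac{\binom Dt\binom L{N-1-t}}{\binom M{N-1}},\tag{2}
$$

where $L$ and $D$ count the indices $j\ge1$ with $s_j<s_0$ and $s_j=s_0$, respectively.

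> ① **Validity:** Why is $\psi$ unbiased for every $M$ and every $\hat\mu$?
>
> ② **Efficiency:** Why is $\psi$ close to $V+\phi$ when $M$ is large and $\hat\mu$ is close to $\mu$?

## 4 Validity and Efficiency via Exchangeability

We first define the weights (Section 4.1). We then express BoN-DR through them (Section 4.2) and state the guarantees (Section 4.3).

### 4.1 Winner weights

Draw a uniform $N$-subset $S$ of $\{0,\dots,M\}$, independently of the data. Run BoN on $(A_j)_{j\in S}$, and let $J\in S$ be the winning *position*. Define

$$
W_j=(M+1)\,\mathbb P(J=j\mid X,\bar A)=N\,\mathbb P(J=j\mid X,\bar A,\ j\in S).\tag{3}
$$

The two expressions agree because position $j$ can win only if $j\in S$, which has probability $N/(M+1)$.

**Proposition 4.1 (Winner weights).** *Under the sampling conditions of Assumption A.1:*

*(i) $0\le W_j\le N$, and the law of $(X,A_j,W_j)$ does not depend on $j$.*

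*(ii) $\mathbb E[W_0\mid Z]=w_0$. In particular, $0\le w_0\le N$.*

*(iii) If $M\ge1$, then $\mathbb E[(W_0-w_0)^2\mid Z]\le N^4/M$.*

*Proof.* See Appendix A.2. ∎

### 4.2 BoN-DR as a weighted pool average

**Plug-in term.** By definition, $\hat v=\mathbb E[\hat\mu_J\mid X,\bar A]$. The first expression in (3) turns this into $\hat v=\langle W\hat\mu\rangle$.

**Correction term.** Given $0\in S$, the rivals of position $0$ form a uniform $(N-1)$-subset of $\{1,\dots,M\}$. The ratio of binomial coefficients in (2) is the chance that $t$ rivals tie with position $0$ and the rest score lower. Position $0$ then wins with probability $1/(t+1)$. So (2) is the second expression in (3), and $\hat w=W_0$.

> **Representation of BoN-DR.**
> $$\psi=W_0Y+\big(\langle W\hat\mu\rangle-W_0\hat\mu_0\big).\tag{4}$$
> The reward estimator enters only through an average of identically distributed terms minus one of those terms. It therefore cannot cause bias.

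### 4.3 Theoretical guarantees

The following statement contains Theorem 4.2 of Schweisthal et al. (2026). The bound (5) and the weaker moment conditions are additions.

**Theorem 4.2 (Validity and efficiency).** *Fix $N$, and let Assumption A.1 hold.*

***(a) Finite-$M$ validity.*** *For any fixed $s$, $\hat\mu$ and $M\ge N-1$, we have $\mathbb E\psi=V$ and*

$$
\sqrt n(\hat V-V)\rightsquigarrow\mathcal N\big(0,\operatorname{Var}\psi\big).
$$

***(b) Infinite-$M$ efficiency.*** *For all $s$, $\hat\mu$, $n$ and $M\ge\max\{1,N-1\}$,*

$$
\Big\|\sqrt n(\hat V-V)-\frac1{\sqrt n}\sum_{i=1}^n\phi(Z_i)\Big\|\le 2N\|\hat\mu-\mu\|+\frac{3N^2\|Y\|}{\sqrt M}.\tag{5}
$$

*Now let $s_n$, $\hat\mu_n$ and $M_n$ depend on $n$, and let $V_n,\phi_n$ be given by (1) for $s_n$. Suppose that $M_n\to\infty$, and that $\|\hat\mu_n-\mu\|\to0$ and $\operatorname{Var}\phi_n\to\sigma^2_{\rm eff}$ in probability. Then*

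$$
\sqrt n(\hat V-V_n)\rightsquigarrow\mathcal N(0,\sigma_{\rm eff}^2),
$$

*and the oracle DR estimator with the exact density ratio has the same limit. For each $s$, the function $\phi$ is the efficient influence function of $V$ in the model where $\pi_b$ and $s$ are fixed and the laws of $X$ and $Y\mid X,A$ are unknown.*

The proof is in Appendix A.3. If the score does not change with $n$, the variance condition holds automatically with $\sigma^2_{\rm eff}=\operatorname{Var}\phi$. For random fitted functions, the conditional law in (b) converges weakly in probability, so the limit also holds unconditionally.

Part **(a)** can be read off from (4). Part **(b)** makes three replacements in (4): $\hat\mu$ by $\mu$, each $W_j$ by $w_j$, and the resulting i.i.d. average by its mean. The table shows what this saves.

| Step | Schweisthal et al. (2026) | This proof |
|---|---|---|
| Density ratio | Order-statistic formula (their Proposition 4.1) | Not computed |
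| Unbiasedness | Two U-statistic means, cancelled through the ratio (their Lemmas B.2–B.3) | Symmetry of the pool |
| Pool error | General variance rate, invoked for two U-statistics | One bounded weight, treated directly |
| Moments in (b) | Order $2+\delta$, for $Y$ and uniformly for $\hat\mu_n$ | Order $2$ |

## 5 Other selection rules

A *selection rule* is any measurable, possibly randomized procedure that takes a context and $N$ candidates and returns the position of one of them. Examples are majority voting and soft BoN (Verdun et al., 2025). Let $\pi$ be the policy that such a rule induces from $N$ independent draws. Define $J$ by passing $(A_j)_{j\in S}$ to the rule in uniformly random order.

**Corollary 5.1 (Arbitrary selection rules).** *With $W_j$ and $\psi$ defined by (3) and (4), Theorem 4.2 holds with any selection rule in place of maximizing $s$.* The proof is in Appendix A.4.

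**Conclusion.** The guarantees for BoN-DR rest on the exchangeability of the logged response with the auxiliary samples. Order statistics serve only to compute the weights quickly. As a **limitation**, the weights of a general rule may be expensive to compute. Also, as in the original theorem, $N$ is fixed and the efficiency bound treats $\pi_b$ as fixed.

## A Proofs

### A.1 Regularity conditions

**Assumption A.1.**

1. **Sampling.** The $n$ observations, each with its pool, are i.i.d. and independent of the training data. Given $X$, the actions $A_1,\dots,A_M$ are i.i.d. from $\pi_b(\cdot\mid X)$ and independent of $(A,Y)$.
2. **Moments.** $\|Y\|<\infty$ and $\|\hat\mu\|<\infty$.

These conditions, and the limits assumed in Theorem 4.2(b), are all contained in Assumption B.1 of Schweisthal et al. (2026).

We use the Lindeberg–Feller theorem in the following form (van der Vaart, 1998, Proposition 2.27). For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be i.i.d. and centered. Suppose that $\mathbb E\xi_{n1}^2\to\sigma^2$ and that $\mathbb E[\xi_{n1}^2\mathbf 1\{|\xi_{n1}|>\eta\sqrt n\}]\to0$ for every $\eta>0$. Then $n^{-1/2}\sum_i\xi_{ni}\rightsquigarrow\mathcal N(0,\sigma^2)$.

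### A.2 Proof of Proposition 4.1

**(i)** The bound is immediate from (3). Given $X$, the pool is i.i.d., and permuting the pool permutes the weights in the same way. Hence all the triples have the same law.

**(ii)** Given $X=x$ and $S$, the actions $(A_j)_{j\in S}$ are $N$ independent draws from $\pi_b(\cdot\mid x)$, so $A_J\sim\pi(\cdot\mid x)$. By (3) and (i),

$$
\pi(a\mid x)=\frac1{M+1}\sum_{j=0}^M\mathbb E\big[W_j\mathbf 1\{A_j=a\}\mid X=x\big]=\pi_b(a\mid x)\,\mathbb E[W_0\mid X=x,A=a].
$$

Conditioning also on $Y$ changes nothing, since the pool is independent of $Y$ given $(X,A)$.

**(iii)** By (3), $W_0$ is the average of $Q_T=N\,\mathbb P(J=0\mid X,\bar A,S=T)\in[0,N]$ over the $N$-sets $T\ni0$. Thus $\operatorname{Var}(W_0\mid Z)$ is the average of $\operatorname{Cov}(Q_T,Q_{T'}\mid Z)$ over ordered pairs of such sets. Since $Q_T$ depends only on $X$ and $(A_j)_{j\in T}$, this covariance vanishes when $T\cap T'=\{0\}$. Otherwise it is at most $N^2$. Each of the $M$ indices $j\ge1$ lies in both sets for a fraction $((N-1)/M)^2$ of the pairs. So at most a fraction $N^2/M$ of the pairs contribute, and (iii) follows from (ii). ∎

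### A.3 Proof of Theorem 4.2

If $U_j=u(X,A_j,W_j)$ is square integrable, then Proposition 4.1(i) and the triangle inequality give

$$
\mathbb E\langle U\rangle=\mathbb EU_0,\qquad\|\langle U\rangle\|\le\|U_0\|.\tag{6}
$$

**Part (a).** By (4), (6) and Proposition 4.1(ii),

$$
\mathbb E\psi=\mathbb E[W_0Y]=\mathbb E[w_0Y]=V,\qquad\|\psi\|\le N\|Y\|+2N\|\hat\mu\|<\infty .
$$

The central limit theorem for i.i.d. variables gives the claim.

**Part (b): remainder.** Put $d=\hat\mu-\mu$ and $\varepsilon=N^2/\sqrt M$. By (1) and (4),

$$
\begin{aligned}
R:=\psi-V-\phi={}&\langle Wd\rangle-W_0d_0\\
&+\langle(W-w)\mu\rangle+(W_0-w_0)(Y-\mu_0)\\
&+\langle w\mu\rangle-m(X).
\end{aligned}
$$

Both $\|\mu\|$ and $\|Y-\mu_0\|$ are at most $\|Y\|$. We bound the three lines in turn.

- The first has norm at most $2N\|d\|$, by (6) and $0\le W_0\le N$.
- The second has norm at most $2\varepsilon\|Y\|$, by (6) and Proposition 4.1(iii).
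- Given $X$, the third is the centered average of the $M+1$ i.i.d. variables $w_j\mu_j$. Its norm is at most $N\|\mu\|/\sqrt{M+1}\le\varepsilon\|Y\|$.

Hence $\|R\|\le2N\|d\|+3\varepsilon\|Y\|$. By (a) and $\mathbb E\phi=0$, the i.i.d. copies $R_1,\dots,R_n$ are centered. So $\|n^{-1/2}\sum_iR_i\|=\|R\|$, which proves (5).

The oracle DR score is $\mathbb E[w_0\hat\mu_0\mid X]+w_0(Y-\hat\mu_0)$. Its remainder $\mathbb E[w_0d_0\mid X]-w_0d_0$ is centered and has norm at most $N\|d\|$. So (5) holds for the oracle estimator too.

**Part (b): normal limit.** Every subsequence has a further subsequence along which the two limits in probability hold almost surely. It therefore suffices to treat deterministic sequences $s_n,\hat\mu_n$. The right side of (5) then tends to zero. By (1) and $0\le w_0\le N$,

$$
|\phi_n|\le H:=N\big(\mathbb E[\,|Y|\mid X]+|Y-\mu_0|+\mathbb E|Y|\big).
$$

The variable $H$ is square integrable and does not depend on $n$. Thus $\mathbb E[H^2\mathbf 1\{H>\eta\sqrt n\}]\to0$ for every $\eta>0$, which gives the Lindeberg condition for $\phi_n(Z_i)$. The Lindeberg–Feller theorem and Slutsky's lemma yield the limit for both estimators.

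**Part (b): efficient influence function.** We must show that $\phi$ lies in the tangent space and represents the derivative of $V$ (van der Vaart, 1998, Section 25.3). In the law $P$ of an observation and its pool, only the factors for $X$ and $Y\mid X,A$ are free. The tangent space therefore consists of the sums $g(X)+h(Z)$ of square-integrable functions with $\mathbb Eg=0$ and $\mathbb E[h\mid X,A]=0$. It contains $\phi$: take $g=m-V$ and $h=w_0(Y-\mu_0)$.

Bounded $g$ and $h$ give a dense subset, by truncating and recentering. For these, the path $dP_t=(1+tg)(1+th)\,dP$ has likelihood score $g+h$ and leaves $\pi_b$, hence $w$, unchanged. Since $V(P_t)=\mathbb E_{P_t}[w_0Y]$,

$$
\frac{d}{dt}V(P_t)\Big|_{t=0}=\mathbb E[w_0Y(g+h)]=\mathbb E[\phi\,(g+h)].
$$

For the last equality, note that $w_0Y-\phi=w_0\mu_0-m(X)+V$. This is a function of $(X,A)$, so it is orthogonal to $h$. Its conditional mean given $X$ is constant, so it is orthogonal to $g$. ∎

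### A.4 Proof of Corollary 5.1

Appendices A.2 and A.3 use only (3), (4) and three properties of $J\in S$:

1. Given $S$ and the data, the law of $J$ depends only on $X$ and $(A_j)_{j\in S}$.
2. The construction of $J$ treats all positions alike.
3. Given $X$, we have $A_J\sim\pi(\cdot\mid X)$.

The first holds for any selection rule. The random order ensures the second. The third holds because randomly ordered i.i.d. draws are still i.i.d. ∎
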